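\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pl}{\partial}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}

\title{\bf A Switching-Time Proof of the Optimality Condition in
Memory-Limited Partially Observable Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller with a noisy sensor and a small memory can act only on what that
memory currently holds. Tottori and Kobayashi found that an optimal controller
of this kind minimizes a conditional expected Hamiltonian, which is determined
by a Fokker--Planck equation and a Hamilton--Jacobi--Bellman (HJB) equation.
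Earlier derivations either differentiate a Bellman equation on the space of
densities or perturb the control on shrinking boxes in time and memory. We
prove this necessary condition by differentiating the cost with respect to a
single switching time. We assume continuous data, a classical solution of the
HJB equation, growth and moment bounds, and a well-posed class of controls that
contains the smooth compactly supported feedbacks and allows switching in time.
The noise may be controlled and degenerate, and no density is needed. For affine
controls in the linear-quadratic-Gaussian problem with nondegenerate memory
covariance, we recover the partially observable Riccati equation. Two examples
show that the condition is not sufficient and that affine controls need not be
optimal.
\end{abstract}

\section{INTRODUCTION}
Small devices and living cells must act on noisy measurements, of which they
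can retain very little. Memory-limited partially observable stochastic control
(ML-POSC), introduced by Tottori and Kobayashi \cite{TK1}, models this situation
by a diffusion $(x_t,z_t)$ whose control may depend on the memory $z_t$ but not
on the state $x_t$. Their main theorem \cite[Theorem 3]{TK1} says that an optimal
control minimizes the Hamiltonian averaged over the state given the memory. The
statement involves only a forward Fokker--Planck (FP) equation and a backward
Hamilton--Jacobi--Bellman (HJB) equation.

However, the existing derivations involve considerably more. The original one
takes two functional derivatives of a value function on the space of densities.
The simplest one known to us \cite{TK2} avoids that value function by changing
the control on a small box in time and memory. It must then deal with a family
of diffusions with discontinuous feedbacks, and with their limit as the box
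shrinks.

In this work, we leave the optimal control at a time $t$, follow a smooth
feedback, and return at a time $r$. The cost is a function of the real variable
$r$ and is smallest at $r=t$, so its right derivative there is nonnegative. This
is the optimality condition in integrated form. Localization in the memory comes
afterwards, in a fixed measure, and never enters the dynamics. The same
derivative also yields the HJB equation wherever the optimal control is
continuous. As in \cite{TK1,TK2}, the existence of an optimal control and the
smoothness of the backward solution are hypotheses. We also spell out the
continuity, growth and well-posedness conditions that the formal calculation in
\cite{TK1} leaves unstated.

The ingredients have a long history. A temporary change of control is the
classical strong variation. Conditional minimum principles go back to Fleming
\cite{Fleming}, who treated nondegenerate diffusions by parabolic methods, and a
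finite-state version is due to Sandell and Athans \cite{SA}. The derivative of the
cost with respect to a switching time appears in Chertovskih et al.\ \cite{CPSA},
for fully observed and open-loop controls, and it underlies the notion of
equilibrium in time-inconsistent control \cite{BKM}. Its integrated form is the
cost-difference identity of \cite[Lemma 1]{TK2}. For observations at discrete
times, Bayer et al.\ \cite{BBST} combine the cost-to-go of a fixed policy with a
variation localized in both time and observation. Our contribution is to arrange
these ideas so that the ML-POSC condition follows with no spatially
discontinuous perturbation and no stability analysis.

We then apply the condition to the linear-quadratic-Gaussian (LQG) problem. If
the memory covariance is nondegenerate, an affine control with continuous
coefficients satisfies it exactly when it has the form given in
\cite[Theorem 7]{TK1}. An adaptation of Witsenhausen's example \cite{Wit} shows
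that a nonlinear control can nevertheless do better.

Sec.~\ref{sec:review} recalls the problem and the earlier derivations.
Sec.~\ref{sec:switch} presents the switching-time approach, Sec.~\ref{sec:lqg}
treats the LQG problem, Sec.~\ref{sec:ex} gives the examples, and
Sec.~\ref{sec:concl} concludes. The Appendix contains the proofs of the two
theorems.

\section{REVIEW OF MEMORY-LIMITED PARTIALLY OBSERVABLE STOCHASTIC CONTROL}
\label{sec:review}
We use the extended-state formulation, which is the most general one in
\cite{TK1}.

\subsection{Problem formulation}
The extended state $s_t=(x_t,z_t)\in\R^{d_x}\times\R^{d_z}$ has initial law
$p_0$ and obeys the stochastic differential equation (SDE)
\begin{align}
 ds_t=b(t,s_t,u_t)\,dt+\sigma(t,s_t,u_t)\,d\omega_t,
 \qquad u_t=u(t,z_t)\in\R^{d_u},\label{eq:sde}
\end{align}
where $\omega$ is a standard Wiener process. A control function $u^*$ is optimal
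if it minimizes
\begin{align}
 J[u]:=\E\left[\int_0^T f(t,s_t,u_t)\,dt+g(s_T)\right].
\end{align}
For an action $a\in\R^{d_u}$ and a function $w(t,s)$, the generator and the
Hamiltonian are
\begin{align}
 \mathcal{L}_aw:=b(t,s,a)^\top\nabla w
 +\tfrac12\tr\{\sigma\sigma^\top(t,s,a)\nabla^2w\},\qquad
 H(t,s,a,w):=f(t,s,a)+\mathcal{L}_aw(t,s).
\end{align}

\subsection{Optimality condition and earlier derivations}
Let $p_t$ be the law of $s_t$ under $u^*$, and write
$p_t(ds)=p_t(dx|z)\,p_t(dz)$. By It\^o's formula, $p_t$ is a weak solution of
the FP equation $\pl_tp_t=\mathcal{L}_{u^*}^\dagger p_t$. The condition of
\cite[Theorem 3]{TK1} is
\begin{align}
 u^*(t,z)\in\argmin_{a}\ \E_{p_t(x|z)}\left[H(t,s,a,w)\right],\label{eq:min}
\end{align}
where $w$ solves the HJB equation
\begin{align}
 -\pl_tw(t,s)=H(t,s,u^*(t,z),w)\quad(t<T),\qquad w(T,s)=g(s).\label{eq:hjb}
\end{align}

The derivation in \cite{TK1} starts from the optimal cost $V(t,p)$ as a function
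of the current density. Following mean-field control theory \cite{BFY}, it
differentiates the Bellman equation for $V$ with respect to $p$, and evaluates
the resulting master equation along $p_t$. The derivation in \cite{TK2} writes
$J[u]-J[u^*]$ as an integral of a difference of Hamiltonians against the density
generated by $u$. It then lets $u$ differ from $u^*$ only on a small box in
$(t,z)$, and shrinks the box to a point.

\section{SWITCHING-TIME APPROACH}\label{sec:switch}
This section fixes the hypotheses, states the theorem, and compares its proof
with the two above.

\subsection{Assumptions}
Fix $m\ge1$. A function has \emph{growth of order $m$} if its absolute value is
at most $C(1+|s|+|a|)^m$. A \emph{test feedback} is a time-independent control
function $v\in C_c^\infty(\R^{d_z};\R^{d_u})$. We write $\E^u_{t,q}$ for the
expectation when (\ref{eq:sde}) starts at time $t$ with law $q$, and
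$\E^u_{t,s}$ when $q=\delta_s$.

\begin{itemize}
\item[(A1)] The functions $b,\sigma,f,g$ are continuous, $f$ and $g$ have growth
of order $m$, and $p_0$ has a finite $m$-th moment.
\item[(A2)] The admissible class $\U$ consists of Borel control functions. It
contains the test feedbacks, and if $u,u'\in\U$, it contains the control equal
to $u$ on $[0,r)$ and to $u'$ on $[r,T]$, for every $r$. For each $u\in\U$ and
each starting point $(t,s)$, the SDE has a weak solution, unique in law on every
interval $[t,r]$, and
\[
 \E^u_{t,s}\Big[\sup_{t\le\tau\le T}(|s_\tau|+|u_\tau|)^m\Big]\le C_u(1+|s|^m).
\]
\end{itemize}
For example, if $b$ and $\sigma$ are Lipschitz in $(s,a)$ uniformly in $t$, then
(A2) holds for the \emph{Lipschitz class}. This consists of the Borel functions
$u$ that are Lipschitz in $z$ uniformly in $t$, with $u(\cdot,0)$ bounded. We use
the standard fact that weak existence and uniqueness from every starting point
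imply the Markov property \cite[Chapter 21]{Kal}.

We call $w$ \emph{regular} if it is of class $C^{1,2}$ and $w$, $\pl_tw$ and
$H(t,s,a,w)$ have growth of order $m$. The \emph{cost-to-go} of $u^*$ is the
function
\begin{align}
 (t,s)\mapsto\E^{u^*}_{t,s}\left[\int_t^Tf(\tau,s_\tau,u_\tau)\,d\tau+g(s_T)\right].
\end{align}

These hypotheses give a meaning to operations that \cite{TK1} performs formally.
There one minimizes over all functions of $z$ at each instant, applies $\pl_t$
and $\mathcal{L}_a$ to $w$, and integrates the results over the whole space.

\subsection{Derivation of optimality condition}
\begin{theo}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $u^*$ minimize $J$ over $\U$.
\begin{itemize}
\item[\rm(i)] A regular solution of (\ref{eq:hjb}) is necessarily the cost-to-go
of $u^*$. Conversely, if the cost-to-go is regular, it satisfies (\ref{eq:hjb})
at every point where $u^*$ is continuous.
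\item[\rm(ii)] If $w$ is a regular solution of (\ref{eq:hjb}), then
(\ref{eq:min}) holds for every $t\in[0,T)$ and $p_t$-almost every $z$.
\end{itemize}
\end{theo}
\begin{proof}
See Appendix A.
\end{proof}

Part (ii) is the theorem of \cite{TK1}, and part (i) explains where its HJB
equation comes from. Part (ii) needs no continuity of $u^*$, no convexity in
$a$, and no ellipticity. The restriction to almost every $z$ is unavoidable,
since $p_t(dx|z)$ is defined only in that sense. The completely observable
problem is the case $d_x=0$.

Both parts come from one derivative. Start at time $t$ with law $q$, use a
continuous control $u$ until time $r$, and use $u^*$ afterwards. If $j(r)$ is the
resulting cost and $w$ is the cost-to-go of $u^*$, then
\begin{align}
 j'(t+)=\E_q\left[\pl_tw(t,s)+H(t,s,u(t,z),w)\right].\label{eq:der}
\end{align}
When $u=u^*$, nothing is switched and $j$ is constant, which gives
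(\ref{eq:hjb}). When $q=p_t$, the function $j$ is smallest at $r=t$, which gives
(\ref{eq:min}).

\subsection{Comparison with earlier derivations}
Compared with \cite{TK1}, the proof has no value function on densities, no
Bellman equation and no master equation. It therefore also applies when $V$ is
not differentiable, which happens even for smooth data
(Sec.~\ref{sec:ex}-A).

It\^o's formula is common to our proof and the box variation of \cite{TK2},
where it appears as the duality of the FP and HJB equations. To complete the box
variation, one has three further tasks:
\begin{enumerate}
\item solve the dynamics for a feedback that jumps across the boundary of the box;
\item show that the laws of this family of processes converge to $p_t$, strongly
enough to integrate a discontinuous function;
\item pass from averages over boxes to values at a point $(t,z)$.
\end{enumerate}
The first two tasks disappear here. The feedback $v$ is smooth, and $j(r)$ is
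read off for all $r$ from a single process, so continuity of its paths is
enough. The third is replaced by the density of smooth functions in $L^m$.

The first task can be impossible when the memory is noiseless. Take
$dz_t=u_t\,dt$ with $z_0$ standard Gaussian, $f=(a+1)^2$ and $g=0$. Then
$u^*=-1$ and $w=0$ satisfy our hypotheses in the Lipschitz class. Now change the
control to $+1$ on $[t,t+\varepsilon]\times[0,\delta]$. A path with
$z_t\in(\delta,\delta+\varepsilon)$ reaches $\delta$ before time
$t+\varepsilon$. It cannot leave, because the drift points toward $\delta$ from
both sides, and it cannot stay, because the drift is never zero. Hence the
perturbed equation has no solution.

\subsection{Discontinuous running cost}
The proof of (ii) uses the smoothness of $w$ and the continuity of the data only
to apply It\^o's formula and to make $\Delta:=\pl_tw+H$ continuous. This matters
for the obstacle problem of \cite[Sec.~VII-B]{TK1}, where $s\in\R^2$, $b=(a,x)$,
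$\sigma=I$, and $f=Q(t,x)+a^2$ with a step function $Q$.

Suppose there that $u^*$ is continuous and that
$w\in W^{1,2}_{\ell,\mathrm{loc}}([0,T]\times\R^2)$, $\ell>4$, solves
(\ref{eq:hjb}) almost everywhere. Then $\nabla w$ is continuous. For unit noise
and locally bounded drift, It\^o's formula holds for such $w$, and the process
spends no time in Lebesgue null sets of $(t,s)$ \cite[Chapter 2]{Kry}. The step
function cancels from $\Delta$, which has the continuous version
$a^2-(u^*)^2+(a-u^*)\pl_xw$. If (A2) holds and $w$ and $\Delta$ have growth of
order $m$, the same proof therefore gives
$u^*(t,z)=-\frac12\E_{p_t(x|z)}[\pl_xw]$ for $t<T$ and $p_t$-almost every $z$.

\section{LINEAR-QUADRATIC-GAUSSIAN PROBLEM}\label{sec:lqg}
We now evaluate the condition for affine controls. Here the regularity of $w$
is automatic.

\subsection{Problem formulation}
Let $b=As+Ba$, $\sigma=\sigma(t)$, $f=s^\top Qs+a^\top Ra$ and $g=s^\top Ps$.
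The matrices are continuous in $t$, with $Q,P\succeq O$ and $R\succ O$, and
$p_0$ is Gaussian. We take $m=2$ and the Lipschitz class. Under an affine
control, $s_t$ has a Gaussian law $\mathcal{N}(\mu(t),\Sigma(t))$. When
$\Sigma_{zz}\succ O$, put
\begin{align}
 \hat s:=s-\mu,\qquad S:=BR^{-1}B^\top,\qquad
 K:=\begin{pmatrix}O&\Sigma_{xz}\Sigma_{zz}^{-1}\\O&I\end{pmatrix},
\end{align}
so that the conditional mean of $\hat s$ given $z$ is $K\hat s$.

\subsection{Derivation of partially observable Riccati equation}
\begin{theo}\label{th:lqg}
Let $u$ be affine in $z$ with coefficients continuous in $t$, and suppose that
$\Sigma_{zz}\succ O$ on $[0,T]$. Then (\ref{eq:hjb}), with $u$ in place of
$u^*$, has a regular solution. The control $u$ satisfies (\ref{eq:min}) if and
only if
\begin{align}
 u(t,z)=-R^{-1}B^\top(\Pi K\hat s+\Psi\mu),\label{eq:lin}
\end{align}
where $\Psi$ and $\Pi$ are symmetric, $\Psi(T)=\Pi(T)=P$, and
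\begin{align}
 -\dot\Psi&=Q+A^\top\Psi+\Psi A-\Psi S\Psi,\label{eq:ric}\\
 -\dot\Pi&=Q+A^\top\Pi+\Pi A-\Pi S\Pi+(I-K)^\top\Pi S\Pi(I-K).\label{eq:por}
\end{align}
In that case $\dot\mu=(A-S\Psi)\mu$ and
$\dot\Sigma=\sigma\sigma^\top+(A-S\Pi K)\Sigma+\Sigma(A-S\Pi K)^\top$.
\end{theo}
\begin{proof}
See Appendix B.
\end{proof}

By Theorem \ref{th:main}, any such affine control that is optimal has the form
(\ref{eq:lin}). These equations are due to \cite[Theorem 7]{TK1}, where
(\ref{eq:lin}) is called the optimal control. The argument given there verifies
the HJB--FP system, which is the ``if'' part above. We do not claim optimality
among nonlinear controls, and Sec.~\ref{sec:ex}-B shows that it can fail.

\section{EXAMPLES}\label{sec:ex}
The two examples show that neither theorem can be strengthened to a guarantee of
global optimality. Both have scalar $x$, $z$ and $u$, and use the Lipschitz
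class. Neither is needed for the proofs.

\subsection{Non-LQG problem}
Let $dx_t=u_t\,dt+d\omega_t$ and $dz_t=d\xi_t$, where the Wiener processes
$\omega,\xi$ and the initial values $x_0\sim\mathcal{N}(\theta,1)$,
$z_0\sim\mathcal{N}(0,1)$ are independent. Let
\[
 J[u]=\E\left[\int_0^1u_t^2\,dt+\pi e\cos x_1\right].
\]
The variable $M=\int_0^1u_t\,dt$ is independent of
$x_0+\omega_1\sim\mathcal{N}(\theta,2)$. Hence
$J[u]\ge\E[M^2+\pi\cos(\theta+M)]$, with equality for constant controls. The
function $c^2+\pi\cos c$ is smallest at $c=\pm\pi/2$. For $\theta=0$, these two
constants are therefore optimal, with cost $\pi^2/4$.

For $\theta=0$ and a constant control $c$, the regular solution of
(\ref{eq:hjb}) is
\[
 w=c^2(1-t)+\pi e^{(1+t)/2}\cos(x+c(1-t)).
\]
Since $x_t\sim\mathcal{N}(ct,1+t)$ is independent of $z_t$, the conditional
expected Hamiltonian is $a^2-\pi a\sin c$ plus terms free of $a$. Its unique
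minimizer is $\frac\pi2\sin c$. Thus (\ref{eq:min}) holds for $c=\pm\pi/2$, as
Theorem \ref{th:main} requires. It also holds for $c=0$, whose cost is
$\pi>\pi^2/4$, so it is not sufficient.

Moreover, the controls $\pm\pi/2$ show that the optimal cost is at most
$\pi^2/4-\pi|\sin\theta|$, with equality at $\theta=0$. Consequently
$V(0,\cdot)$ is not differentiable at $\theta=0$ along this smooth curve of
Gaussian densities.

\subsection{LQG problem}
We transfer Witsenhausen's example \cite{Wit} to the present setting, using the
quantization idea of Mitter and Sahai \cite{MS}. For $i=1,2,3$, let $\rho_i(t)$
be continuous and supported in $[i-1,i]$, with $\int\rho_i^2\,dt=1$. Let
$x_0=z_0\sim\mathcal{N}(0,N^2)$ with $N\ge2$, and
\[
 dx_t=\rho_1u_t\,dt,\qquad dz_t=(\rho_1+\rho_3)u_t\,dt+\rho_2\,d\omega_t,\qquad
 J[u]=\E\left[\int_0^3u_t^2\,dt+N^2(x_3-z_3)^2\right].
\]
For every control, $x_3=x_1=z_1$, and $z_3$ is a function of $z_2=x_1+\zeta$,
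where $\zeta$ is a standard Gaussian variable independent of $x_0$.

An affine control gives $x_1=\alpha x_0+c$. If $\alpha\le1/2$, the running cost
is at least $\E[(x_1-x_0)^2]\ge N^2/4$ by the Cauchy--Schwarz inequality. If
$\alpha>1/2$, then $x_1$ has variance at least $1$, so its conditional variance
given $z_2$ is at least $1/2$. In either case $J\ge N^2/4$.

Now take $u=-k(\rho_1+\rho_3)\sin z$, whose running cost is at most $2k^2$. Let
$\Phi_k$ be the time-$k$ flow of $\dot z=-\sin z$. Then
\[
 z_3-x_3=\Phi_k(\Phi_k(x_0)+\zeta)-\Phi_k(x_0),\qquad |z_3-x_3|\le|\zeta|+\pi,
\]
and $h_k(x_0):=\E[(z_3-x_3)^2\,|\,x_0]$ is continuous and $2\pi$-periodic. As
$k\to\infty$, $\Phi_k$ converges to rounding to $2\pi\mathbb{Z}$, locally
uniformly away from the odd multiples of $\pi$. For almost every $(x_0,\zeta)$,
the difference $z_3-x_3$ thus tends to the rounded value of $\zeta$, whose second
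moment is at most $4\E[\zeta^2;|\zeta|\ge\pi]<0.1$. By dominated convergence, we
can fix $k$ so that the average of $h_k$ over a period is below $0.1$. As
$N\to\infty$, the law of $x_0$ modulo $2\pi$ becomes uniform. Hence
$J\le2k^2+0.1N^2<N^2/4$ for large $N$, and no affine control is optimal.

\section{CONCLUSION}\label{sec:concl}
Under (A1), (A2) and the regularity of $w$, the optimality condition of ML-POSC
follows from the sign of one derivative in the switching time. The proof
perturbs the dynamics only by smooth feedbacks, and localizes in the memory only
after the derivative has been taken. It leaves aside the existence of an optimal
control and the regularity of its cost-to-go. The examples show that a solution
of the HJB--FP system is in general only a candidate for optimality.

\section*{APPENDIX}
\setcounter{subsection}{0}
\subsection{Proof of Theorem \ref{th:main}}
For a regular $w$, the function $\Delta(t,s,a):=\pl_tw(t,s)+H(t,s,a,w)$ is
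continuous and has growth of order $m$. Let $u\in\U$ and $t<T$, and let $q$ have
a finite $m$-th moment. For $r\in[t,T]$, It\^o's formula gives
\begin{align}
 j(r):=\E^u_{t,q}\left[\int_t^rf(\tau,s_\tau,u_\tau)\,d\tau+w(r,s_r)\right]
 =j(t)+\int_t^r\E^u_{t,q}\left[\Delta(\tau,s_\tau,u_\tau)\right]d\tau.
 \label{eq:ito}
\end{align}
The stochastic integral has mean zero because all the other terms, and hence the
integral itself, are dominated by the integrable variable
$C\sup_\tau(1+|s_\tau|+|u_\tau|)^m$. If $u$ is continuous at $(t,z)$ for
$q$-almost every $(x,z)$, the same domination and the continuity of paths make
the last integrand right-continuous at $\tau=t$. Then
$j'(t+)=\E_q[\Delta(t,s,u(t,z))]$, which is (\ref{eq:der}).

\medskip\noindent\emph{Part (i).}
Take $u=u^*$ and $q=\delta_s$. If $w$ solves (\ref{eq:hjb}), then
(\ref{eq:ito}) gives $j(T)=j(t)$, which says that $w$ is the cost-to-go.
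Conversely, if $w$ is the cost-to-go, then $w(T,\cdot)=g$, and $j$ is constant by
the Markov property. So (\ref{eq:der}) gives (\ref{eq:hjb}) wherever $u^*$ is
continuous.

\medskip\noindent\emph{Part (ii).}
Take for $u$ a test feedback $v$, and take $q=p_t$. The control equal to $v$ on
$[t,r)$ and to $u^*$ elsewhere is admissible. By (i) and the Markov property,
its cost is $j(r)$ plus the cost accumulated before time $t$, which does not
depend on $r$. For $r=t$ this control is $u^*$. Hence $j$ is smallest at $r=t$,
and
\begin{align}
 F(v):=\E_{p_t}\left[\Delta(t,s,v(z))\right]=j'(t+)\ge0.\label{eq:F}
\end{align}

It remains to localize (\ref{eq:F}) in the fixed measure $p_t$. The functional
$F$ is continuous on $L^m(p_t(dz);\R^{d_u})$ by dominated convergence, since a
convergent sequence in $L^m$ has a subsequence that converges almost everywhere
and is dominated in $L^m$. Test feedbacks are dense in this space, so $F\ge0$ on
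all of it. Choose $v=a$ on a Borel set $Z$ and $v=u^*(t,\cdot)$ outside $Z$. This
function is in $L^m$ by (A2). By (\ref{eq:hjb}), the integrand of $F(v)$ vanishes
for $z\notin Z$, so
\[
 \int_Z\E_{p_t(x|z)}\left[\Delta(t,s,a)\right]p_t(dz)\ge0
 \qquad\text{for all $Z$ and $a$.}
\]
Thus, for $z$ outside a single null set, $\E_{p_t(x|z)}[\Delta(t,s,a)]\ge0$ for
all $a\in\mathbb{Q}^{d_u}$, and $p_t(dx|z)$ has a finite $m$-th moment. For these
$z$, dominated convergence extends the inequality to all $a$. By (\ref{eq:hjb}),
$\Delta(t,s,a)=H(t,s,a,w)-H(t,s,u^*(t,z),w)$, so this is (\ref{eq:min}).
\qed

\subsection{Proof of Theorem \ref{th:lqg}}
Write $u=\bar u(t)-G(t)\hat s$. Then $\dot\mu=A\mu+B\bar u$ and
$d\hat s_t=(A-BG)\hat s_t\,dt+\sigma\,d\omega_t$. Comparing powers of $\hat s$
shows that $w=\hat s^\top\Pi\hat s+2\lambda^\top\hat s+\beta$ solves
(\ref{eq:hjb}) when $\Pi$ and $\lambda$ solve the linear equations
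\begin{align}
 -\dot\Pi&=Q+G^\top RG+(A-BG)^\top\Pi+\Pi(A-BG),&\Pi(T)&=P,\label{eq:lyap}\\
 -\dot\lambda&=Q\mu+A^\top\lambda-G^\top(R\bar u+B^\top\lambda),
 &\lambda(T)&=P\mu(T),\label{eq:lam}
\end{align}
and $\beta(t)$ is obtained by integrating the constant terms. This $w$ is
regular. The conditional expected Hamiltonian is
$a^\top Ra+2a^\top B^\top(\Pi K\hat s+\lambda)$ plus terms free of $a$. Since
$\Sigma_{zz}\succ O$, condition (\ref{eq:min}) is equivalent to
\begin{align}
 G=R^{-1}B^\top\Pi K,\qquad\bar u=-R^{-1}B^\top\lambda.\label{eq:gain}
\end{align}

Suppose that (\ref{eq:gain}) holds. Then
\[
 G^\top RG-G^\top B^\top\Pi-\Pi BG=(I-K)^\top\Pi S\Pi(I-K)-\Pi S\Pi,
\]
so (\ref{eq:lyap}) becomes (\ref{eq:por}). Also
$-\dot\lambda=Q\mu+A^\top\lambda$ and $\dot\mu=A\mu-S\lambda$. Let $\Psi$ be the
solution of the standard Riccati equation (\ref{eq:ric}), which exists on
$[0,T]$ because $Q,P\succeq O$ and $R\succ O$. The difference
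$\eta=\lambda-\Psi\mu$ satisfies $-\dot\eta=(A^\top-\Psi S)\eta$ and
$\eta(T)=0$. Hence $\lambda=\Psi\mu$, and (\ref{eq:lin}) follows.

Conversely, suppose that (\ref{eq:lin})--(\ref{eq:por}) hold. The same identities
show that $\Pi$ and $\Psi\mu$ solve (\ref{eq:lyap}) and (\ref{eq:lam}). By
uniqueness for linear equations they are the coefficients of $w$, and so
(\ref{eq:gain}) holds. Finally, inserting (\ref{eq:lin}) into (\ref{eq:sde})
gives the equations for $\mu$ and $\Sigma$.
\qed

\end{document}
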